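# The Limits of Voting Along the Lasso Path: Sharp False-Positive Bounds Under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-Validated Procedure Averaging (CVPA), due to Zhang and Rolling, refits the winners of many data splits on the full sample and keeps the variables that occur often enough among the refitted models. With Lasso candidates, this is a vote among points of one Lasso path. We determine how accurate any such vote can be. The $n\times p$ design has independent standard normal entries, and $L=\log(p/n)\to\infty$ with $n\ge L^{10}$. The number $q$ of true variables and the number $k\le q$ to be found are of order $n/L$, with $q$ below $n/(2L)$ by a fixed factor. For all coefficients and any noise independent of the design, we show that with probability tending to one every vote with $k$ true positives has at least a constant times

$$\frac{p\sqrt{k/n}\;e^{-n/(2k)}}{1+\sqrt{n(q-k)}/k}$$

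false positives, whenever this quantity diverges. For a single Lasso fit, the same holds without the denominator. One example attains both bounds up to constants. At the most favorable coefficients, voting therefore divides the number of false positives by a factor of order $\sqrt L$ if a fixed fraction of the true variables may be missed, but it does not move the threshold for selection consistency.

**Keywords:** procedure averaging · variable selection · Lasso path · false positives · Gaussian comparison

## 1 Introduction

A variable that appears in many good models seems more trustworthy than one that appears in a single model. The CVPA method of Zhang and Rolling [16], a relative of the averaging cross-validation of [8], builds a selection rule on this idea. It chooses a procedure on each of $B$ data splits, refits the chosen procedures on the whole sample, and retains the variables whose frequency is at least $p_0$.

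The consistency theorem in [16] concerns the case where all splits agree, so that the vote copies the best candidate. In their inequality (10), the authors point to a further possibility: the vote might find the true model when the best candidate does not. We study how far this possibility extends for Lasso candidates.

*Question 1: Selection Consistency.* A false variable can enter the Lasso path and later leave it, so the intersection of several fitted models can be better than each of them. Does this lower the sample size needed to recover the true model?

*Question 2: False Positives Versus False Negatives.* Suppose that only $k$ of the $q$ true variables are required. How many false positives must a vote accept, and how does this compare with the best single fit?

*Earlier Work and Its Limits.* For independent Gaussian features, Wainwright [14] showed that signed support recovery by the Lasso has the first-order threshold $n=2q\log(p-q)$. When $n$, $p$ and $q$ are proportional, Su, Bogdan and Candès [11] found the best possible trade-off between true and false positives along the path. Su [10] located the first false selection for equal coefficients. Wang, Yang and Su [15] showed, under linear sparsity, that its rank is at most $(1+o(1))n/(2\log p)$ and that geometrically decreasing coefficients are the most favorable.

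These results treat one fitted model at a time. They do not exclude that different fits contain different false variables, which a vote would remove. Bellec [2] aggregates supports along the path, but for prediction. Bolasso [1] and stability selection [9] vote over fits to resampled data. The refitting step of CVPA puts all voters on the same path.

*Our Approach: False Variables That Never Leave.* Set

$$\nu=p\sqrt{k/n}\;e^{-n/(2k)},\qquad \Gamma=1+\frac{\sqrt{n(q-k)}}{k}.\tag{1}$$

For independent Gaussian features, in the sparse regime (3) below, we prove that the least attainable number of false positives has order $\nu$ for a single fit and $\nu/\Gamma$ for a vote. The lower bounds hold for all coefficients and for all votes at once. They therefore cover every choice of $B$, $p_0$, splitting ratio and validation criterion. The upper bounds come from one example.

For $k=q$ we have $\Gamma=1$, and both kinds of rule have the consistency threshold $n/q=2\log p-\log L+O(1)$. In this regime, that extends Wainwright's barrier to all votes and identifies its second-order term. When $q-k$ is of order $k$, we have $\Gamma\asymp\sqrt L$, and a vote beats the single-fit frontier by an unbounded factor.

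The proof follows the inner product of a null feature with the scaled Lasso residual. This process is at least as likely as Brownian motion to stay above a level. Hence some false variables remain active to the end of the path, and they receive every vote cast for a true variable that enters later.

Section 2 gives the framework, and Sect. 3 develops properties of the path. The lower bound is in Sect. 4 and the example in Sect. 5. Section 6 discusses the scope of the results.

## 2 Framework: Votes Along the Lasso Path

### 2.1 Problem Setup and Definitions

We observe $Y=X\beta+\varepsilon\in\mathbb R^n$. The columns $X_1,\dots,X_p$ of $X$ are independent $N(0,I_n)$ vectors. The deterministic vector $\beta$ has support $S$ of size $q$. Variables in $S$ are *true*, and those in its complement $N$ are *null*. The noise $\varepsilon$ is any random vector independent of $X$. In the proofs we condition on it and treat it as fixed.

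We index the Lasso by its inverse penalty $t>0$:

$$\widehat\beta(t)=\arg\min_b\ \tfrac12\|Y-Xb\|^2+\|b\|_1/t.\tag{2}$$

Variable $j$ is *active at* $t$ if $\widehat\beta_j(t)\ne0$.

**Definition 1.** *A vote consists of values $\tau_1,\dots,\tau_B>0$, not necessarily distinct, and a threshold $p_0\in(0,1]$. It selects the variables that are active at $\tau_b$ for at least $p_0B$ indices $b$.*

**Definition 2.** *$\mathrm{FP}_{\rm vote}(k)$ is the smallest number of null variables selected by a vote that selects at least $k$ true variables. $\mathrm{FP}_{\rm sel}(k)$ is the same minimum over votes with $B=1$. The minimum of the empty set is $\infty$.*

These minima are taken after seeing the data and $\beta$. If each candidate procedure returns a solution of (2), however its penalty is chosen, then CVPA is a vote.

Throughout, $\eta\in(0,1/3)$ is fixed and we assume

$$L:=\log(p/n)\to\infty,\qquad n\ge L^{10},\qquad \frac{\eta n}{L}\le k\le q\le\frac{(1-\eta)n}{2L}.\tag{3}$$

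The value $n/(2L)$ is the asymptotic Donoho–Tanner boundary for noiseless $\ell_1$ recovery [6]. Under (3), $\nu/p\ge e^{-CL}$ and $1\le\Gamma\le C\sqrt L$.

The positive constants $c,C$ depend only on $\eta$ and may change from line to line. Inequalities are asserted for large $L$. In Sects. 3 and 4, the $o(1)$ terms are uniform in $\beta$ and $\varepsilon$. We write $\|\cdot\|$ for Euclidean and operator norms, $W$ for standard Brownian motion, and $\Pi_K$ for projection onto a closed convex set $K$. The projection onto the orthogonal complement of the columns in $J$ is $P_J^\perp$.

### 2.2 Scaled Residuals

Let $\widehat\beta^E(t)$ solve (2) among vectors supported on $E$, and put

$$u^E(t)=t\big(Y-X\widehat\beta^E(t)\big),\qquad u^E(0)=0.$$

We omit the superscript when $E$ contains all variables, and write $-j$ when it contains all but $j$.

Almost surely these solutions are unique, have linearly independent active columns, and are continuous and piecewise affine in $1/t$ [12]. The optimality conditions say that, for $j\in E$, the number $X_j^Tu^E$ is a subgradient of $|\cdot|$ at $\widehat\beta^E_j$. They imply

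$$u^E(t)=\Pi_{K_E}(tY),\qquad K_E=\{u:|X_j^Tu|\le1\text{ for all }j\in E\}.$$

Let $T\subset E$ and $d=t(\widehat\beta^E-\widehat\beta^T)$. Then $Xd=u^T-u^E$, where the superscript on $u$ denotes the set. Expand $\|Xd\|^2=\sum_jd_jX_j^T(Xd)$. The terms with $j\in T$ are nonpositive, because subgradients are monotone. Thus

$$\|Xd\|^2\le\sum_{j\in E\setminus T}\big(d_jX_j^Tu^T(t)-|d_j|\big).\tag{4}$$

In particular,

$$|X_j^Tu^{-j}(t)|>1\ \Longrightarrow\ \widehat\beta_j(t)\ne0\ \Longrightarrow\ \operatorname{sign}(\widehat\beta_j(t))\,X_j^Tu^{-j}(t)\ge1.\tag{5}$$

The first implication holds because $\widehat\beta_j(t)=0$ forces $u^{-j}(t)=u(t)$. The second follows from (4).

Finally, let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$. For $E\supset S$, define $G^E(t)\in\mathbb R^q$ by the first equality below. The second follows from the optimality conditions.

$$nt\beta_S+G^E(t)=X_S^Tu^E(t)+nt\widehat\beta_S^E(t),\qquad X_S^Tu^E(t)=\operatorname{clip}\big(nt\beta_S+G^E(t)\big).\tag{6}$$

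## 3 Properties of the Lasso Path

### 3.1 Comparison with Brownian Motion

We use three classical facts about centered Gaussian processes [13].

- *Slepian's inequality:* raising the covariances while keeping the variances fixed cannot decrease the probability of staying below a level. By symmetry, the same holds for staying above a level.
- *The Sudakov–Fernique inequality:* smaller increment variances give a smaller expected supremum.
- *Gaussian concentration:* if all variances are at most $V$, the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/(2V)}$.

Below, $g$ is a standard normal vector. Part (a) of the first lemma is of a kind familiar from projected gradient methods [4].

**Lemma 1.** *Let $K$ be closed and convex with $0\in K$. Put $v(t)=\Pi_K(tx)$ and $s(t)=\|v(t)\|^2$. Suppose that $s(t)\in[s',s'']$ on an interval $I$.*

*(a) If $0\le t<t'$ and $\Delta=v(t')-v(t)$, then $x^T\Delta\ge0$, $v(t)^T\Delta\ge0$ and $\|\Delta\|^2\le s(t')-s(t)$.*

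*(b) $\mathbb P(g^Tv(t)\ge a\text{ on }I)\ge\mathbb P(W\ge a\text{ on }[s',s''])$.*

*(c) $\mathbb P(\sup_I|g^Tv(t)|>a)\le2e^{-a^2/(2s'')}$ for $a>0$.*

*Proof.* Monotonicity of the projection gives $(t'-t)x^T\Delta\ge0$. Its variational inequality gives $(tx-v(t))^T\Delta\le0$, so $v(t)^T\Delta\ge0$. Expanding $s(t')$ completes (a).

Consequently $v(t)^Tv(t')\ge\min\{s(t),s(t')\}$. So $g^Tv(t)$ has the variances of $W_{s(t)}$ and covariances at least as large. Slepian's inequality gives (b). With the reflection principle it also gives (c). ∎

**Lemma 2.** *Suppose that $\|v(t)-v(t')\|^2\le|\varphi(t)-\varphi(t')|$ on an index set $I$, where $\varphi:I\to[0,V]$.*

*(a) If $v$ vanishes somewhere on $I$, then $\mathbb P(\sup_I|g^Tv(t)|>a)\le2e^{-a^2/(8V)}$ for $a\ge2\sqrt V$.*

*(b) If $V=1$ and $\sup_I\|v(t)\|\le L^{-2}$, then $\mathbb P(\sup_I|g^Tv(t)|\ge1/L)\le e^{-cL^2}$.*

*Proof.* In (a), the expected supremum of $g^Tv(t)$ is at most $\mathbb E\sup_{[0,V]}W\le\sqrt V$, and the variances are at most $V$. Apply concentration to $v$ and $-v$.

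For (b), divide $[0,1]$ into $\lceil L^4\rceil$ equal intervals. In each nonempty preimage under $\varphi$, fix an index $t'$. Apply (a) to $v(t)-v(t')$ and the normal tail bound to $g^Tv(t')$, both at level $1/(3L)$. Then take a union bound. ∎

Put $\psi(s)=\sqrt s\,e^{-1/(2s)}$, so that $\nu=p\,\psi(k/n)$. For $s\asymp1/L$,

$$\psi\big(s+O(L^{-2})\big)\asymp\psi(s),\qquad \psi(s+h)\ge e^{2L^2h}\psi(s)\quad\text{if }0\le h\le\tfrac1{2L}-s.\tag{7}$$

**Lemma 3.** *If $a=1+O(1/L)$, $s\asymp1/L$ and $h\ge0$, then*

$$\mathbb P(W\ge a\text{ on }[s,s+h])\asymp\frac{\psi(s)}{1+L\sqrt h}.$$

*Proof.* Normal tail estimates give $\mathbb P(W_s\ge a)\asymp\mathbb P(W_s\ge a+1/L)\asymp\psi(s)$ and $\mathbb E(W_s-a)_+\le C\psi(s)/L$. Given $W_s=a+x$ with $x>0$, the event has probability $\mathbb P(|W_h|\le x)\asymp\min\{1,x/\sqrt h\}$. Integrating over $x$ gives both bounds. ∎

### 3.2 Removing the Null Variables

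As in [14], we compare the Lasso with its restriction to $S$, which is independent of the null columns. We need this comparison uniformly in $t$. Set

$$f=\lceil n/L^2\rceil,\qquad s_*=\frac{1-L^{-3/4}}{2L},\qquad R^2=\frac{1+L^{-3/4}}{2L},$$

$$A=X_S^TX_S/n-I,\qquad m(t)=\operatorname{clip}(nt\beta_S).$$

Part (ii) of the next lemma is a quantitative form of a classical estimate for Gaussian polytopes [7].

**Lemma 4.** *With probability $1-o(1)$ the following hold, where $\rho=C/\sqrt L$.*

*(i) For every $F\subset N$ with $|F|\le f$, let $U$ have the columns $X_j/\sqrt n$, $j\in S\cup F$, and the column $\varepsilon/\|\varepsilon\|$ (omitted if $\varepsilon=0$). Then $\|U^TU-I\|\le\rho$.*

*(ii) For every $j\in N$, all points of $K_{N\setminus\{j\}}$ have norm at most $R$.*

*(iii) $|m(t)^TAm(t)|\le Cq/L$ for all $t$.*

*(iv) All but at most $q/L$ true variables $i$ are regular, in the following sense: whenever $i$ is active at $t$, its fitted sign is correct and $nt|\beta_i|\ge1/2$.*

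*Proof.* (i) Fix $F$. The singular values of $X_{S\cup F}$ lie within $\sqrt{q+f}+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [5]. Also $\|X_{S\cup F}^T\varepsilon\|\le(\sqrt{q+f}+x)\|\varepsilon\|$, except with probability $e^{-x^2/2}$. There are at most $(ep/f)^f\le e^{3n/L}$ sets of size $f$, so it suffices to take $x=3\sqrt{n/L}$. Note that (i) implies $\|X_{S\cup F}\|\le\sqrt{2n}$ and $\|X_j\|^2\le3n/2$.

(ii) Let $a=1/R+L^{-1/2}$, so that $a^2/2=L-L^{1/4}+O(1)$. For a fixed unit vector $v'$, the number of nulls with $|X_j^Tv'|>a$ is binomial with mean at least $cne^{L^{1/4}}/\sqrt L\ge2nL$. By Chernoff's bound, it is at least $f$ except with probability $e^{-nL/4}$. A union bound makes this hold throughout an $L^{-2}$-net of the sphere with at most $(3L^2)^n$ points.

For any unit vector $v$, take a nearest net point $v'$ and a set $F$ of $f$ such nulls. By (i), $\|X_F^T(v-v')\|^2\le2n/L^4$. So at most $2n/L^3\le f-2$ members of $F$ have $|X_j^T(v-v')|>L^{-1/2}$. At least two nulls therefore satisfy $|X_j^Tv|>1/R$, which proves (ii).

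(iii) The path $m(t)$ is the projection of a ray onto a cube. By Lemma 1(a), it has a deterministic $\sqrt{q/L}$-net of at most $L+1$ of its own points. At each of them, $m^TAm$ has mean zero and variance at most $2q^2/n$. By Chebyshev's inequality, $|m^TAm|\le q/L$ on the net except with probability $O(L^3/n)$. Passing to the whole path adds at most $2\rho\sqrt q\sqrt{q/L}$.

(iv) For $i\in S$, the path $v_i(t)=\Pi_{K_{-i}}(t(Y-\beta_iX_i))$ is independent of $X_i$. Its norm is at most $R$ under (ii), an event that does not involve $X_i$. On that event, Lemma 1(c) bounds the conditional probability of $\sup_t|X_i^Tv_i(t)|>1/4$ by $2e^{-L/20}$. By Markov's inequality, with probability $1-o(1)$ this occurs for at most $q/L$ indices.

Let any other $i$ be active at $t$ with sign $\varsigma$. By (5),

$$\varsigma X_i^T\big(u^{-i}(t)-v_i(t)\big)\ge3/4.$$

The two vectors are projections onto the same set of points that differ by $t\beta_iX_i$. Monotonicity of the projection gives $\varsigma=\operatorname{sign}\beta_i$. Nonexpansiveness gives $3/4\le t|\beta_i|\|X_i\|^2\le\frac32nt|\beta_i|$. ∎

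Suppose that $b$ has at most $f$ nonzero null coordinates and $a\in\mathbb R$. Applying (i) to the vector $(\sqrt n\,b,\ a\|\varepsilon\|)$ gives

$$\|X_S^T(Xb+a\varepsilon)-nb_S\|\le2\rho\sqrt n\,\|Xb+a\varepsilon\|.\tag{8}$$

**Lemma 5.** *Assume Lemma 4(i). Let $T\subset S$, $T\subset E$ and $t>0$, and suppose that*

$$D^2:=\sum_{j\notin T}\big(|X_j^Tu^T(t)|-1+1/L\big)_+^2\le n/L^8.$$

*Then $\|u^E(t)-u^T(t)\|\le2L^{-4}$ and $t\|\widehat\beta^E(t)-\widehat\beta^T(t)\|\le4L^{-4}/\sqrt n$. Moreover, $\widehat\beta^E(t)$ has fewer than $f$ nonzero null coordinates.*

*Proof.* With $d$ as in (4), we have $\|Xd\|^2+\|d_N\|_1/L\le D\|d\|$. Hence $\|d_N\|_1\le\sqrt f\,\|d\|/8$.

We use the standard blocking argument [3]. Split $d_N$ into blocks of size $f$ in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|d_N\|_1/\sqrt f\le\|d\|/8$. By (i), $\|Xd\|\ge\sqrt n\,\|d\|/2$. Combined with $\|Xd\|^2\le D\|d\|$, this gives the first two claims.

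Each null with $\widehat\beta_j^E(t)\ne0$ has $|X_j^Tu^E(t)|=1$, and therefore

$$1/L\le|X_j^TXd|+\big(|X_j^Tu^T(t)|-1+1/L\big)_+.$$

If there were $f$ such nulls, we would get $\sqrt f/L\le\sqrt{2n}\,\|Xd\|+D\le4\sqrt n/L^4$. This contradicts $f\ge n/L^2$. ∎

Define $t_*=\sup\{t:\|u^S(t)\|^2\le s_*\}\in(0,\infty]$, which is a function of $X_S$. Statements about $t\le t_*$ refer to finite $t$. By Lemma 1(c),

$$\mathbb E\sum_{j\in N}\sup_{t\le t_*}\big(|X_j^Tu^S(t)|-1+1/L\big)_+^2\le Cp\exp\Big(-\frac{(1-1/L)^2}{2s_*}\Big)\le Cne^{-L^{1/4}}.\tag{9}$$

Let $\mathcal G$ be the event that this sum is at most $n/L^8$ and the conclusions of Lemma 4 hold. Then $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$, for all $E\supset S$ and $t\le t_*$, Lemma 5 and (8) give

$$\|u^E(t)-u^S(t)\|\le L^{-2},\qquad \|G^E(t)\|\le C\sqrt n/L,\tag{10}$$

and $\widehat\beta^E(t)$ has fewer than $f$ nonzero null coordinates.

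### 3.3 Counting True Positives

Put $\varepsilon_\perp=P_S^\perp\varepsilon$. The Lasso restricted to $S$ is unaffected by this part of $Y$, so

$$u^S(t)=w(t)+t\varepsilon_\perp,\qquad w(t)=\Pi_{K_S}\big(t(Y-\varepsilon_\perp)\big)\in\operatorname{span}(X_S).\tag{11}$$

A vote can collect true variables from different parts of the path. We therefore need to bound the number $k(t)$ of true variables that are active *somewhere* in $(0,t]$.

**Lemma 6.** *There is a constant $C_1$ such that on $\mathcal G$, for all $t\le t_*$:*

*(a) $\|w(t)-X_Sm(t)/n\|\le C/L$;*

*(b) $\|w(t)\|^2\le q/n+C/L^2$;*

*(c) $k(t)/n<\|w(t)\|^2+C_1/L^2$.*

*Proof.* Let $z=X_S^Tu^S(t)$. By (6) and (10), $\|z-m(t)\|\le C\sqrt n/L$. Both $z$ and $m(t)$ have norm at most $\sqrt q$. Since $w(t)=X_S(I+A)^{-1}z/n$ and $\|A\|\le\rho$, part (a) follows.

Lemma 4(iii) now gives $|z^TAz|\le Cn/L^2$. Hence

$$n\|w(t)\|^2=z^T(I+A)^{-1}z=\|z\|^2-z^TAz+O(\rho^2q)=\|z\|^2+O(n/L^2),\tag{12}$$

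which proves (b).

For (c), consider an interval on which the full path has active set $J$ and sign vector $\varsigma_J$. There

$$u(x)=xP_J^\perp Y+X_J(X_J^TX_J)^{-1}\varsigma_J,\qquad\text{so}\qquad \frac{d}{dx}\|u(x)\|^2=2x\|u'(x)\|^2.$$

Put $b=\beta-\frac{d}{dx}(x\widehat\beta(x))$, which is supported on $S\cup J$. Then $u'=Xb+\varepsilon$ and $G'=X_S^Tu'-nb_S$. By (8), $\|G'\|\le2\rho\sqrt n\,\|u'\|$. With $I_i=\int_0^txG_i'(x)^2\,dx$, integration gives

$$\sum_{i\in S}I_i\le2\rho^2n\|u(t)\|^2\le Cn/L^2.$$

Let $i$ be regular and active at some $x_i\le t$. By symmetry, take $\beta_i>0$. The function $a_i(x)=nx\beta_i+G_i(x)$ satisfies $a_i(x_i)\ge1$ by (6). For almost every $x\in[x_i,t]$, regularity gives

$$a_i'(x)\ge\frac1{2x}-|G_i'(x)|\ge-\frac x2\,G_i'(x)^2.$$

Thus $a_i(t)\ge1-I_i/2$, and (6) yields $(X_i^Tu(t))^2\ge1-I_i$. Summing over these variables gives

$$k(t)-q/L\le\|X_S^Tu(t)\|^2+Cn/L^2.$$

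By (10), $\|X_S^Tu(t)\|^2\le\|z\|^2+Cn/L^2$. Now (12) proves (c). ∎

## 4 A Lower Bound for Variable Selection

**Theorem 1.** *Assume (3). There is a constant $c=c(\eta)>0$ such that, for every $\beta$ with $q$ nonzero coordinates and every noise vector independent of $X$,*

$$\mathbb P\big(\mathrm{FP}_{\rm vote}(k)<c\nu/\Gamma\big)\le e^{-c\nu/\Gamma}+o(1),$$

$$\mathbb P\big(\mathrm{FP}_{\rm sel}(k)<c\nu\big)\le3e^{-c\nu}+o(1).$$

*Proof.* Put $s_0=k/n-C_1/L^2$ and $s_1=s_0+L^{-1.4}$. Let $t_0$ be the first $t$ with $\|w(t)\|^2=s_0$, and $t_1$ the first $t$ with $\|u^S(t)\|^2=s_1$. Either may be infinite. Both are functions of $X_S$, and $t_1\le t_*$ because $s_1<s_*$.

On $\mathcal G$, Lemma 6(c) shows that fewer than $k$ true variables are active anywhere up to $\bar t=\min(t_0,t_1)$. If $\bar t=\infty$, both minima in Definition 2 are infinite. Otherwise, a vote with $k$ true positives selects a true variable all of whose votes come from beyond $\bar t$.

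Call a null *persistent from* $t$ if it is active throughout $[t,\infty)$. **A vote with $k$ true positives must then select every null that is persistent from $\bar t$.** We count such nulls, conditionally on $X_S$.

*Preliminaries.* For $j\in N$, the event $\mathcal G$ implies

$$\sup_t\|u^{-j}(t)\|\le R,\qquad \sup_{t\le t_*}\|u^{-j}(t)-u^S(t)\|\le L^{-2}.\tag{13}$$

Neither $u^{-j}$ nor (13) involves $X_j$. To bound the probability of an event within $\mathcal G$, we may therefore condition on the other columns, assume (13), and treat $X_j$ as standard normal.

Call $j$ *unstable* if $\sup_{t\le t_*}|X_j^T(u^{-j}(t)-u^S(t))|\ge1/L$, and *stable* otherwise. Lemmas 1(a) and 2(b), with $\varphi=2\|u^{-j}\|^2+2\|u^S\|^2$, give

$$\mathbb P(j\text{ unstable},\ \mathcal G\mid X_S)\le e^{-cL^2}=o\big(\nu/(p\Gamma)\big).\tag{14}$$

By (5), a stable null is active at every $t\le t_*$ for which $X_j^Tu^S(t)\ge1+1/L$.

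We will mark each null by a rule that depends only on $X_S$ and its own column. Given $X_S$, the marks are independent, with a common probability $\pi$. Suppose that the probability of $\mathcal G\cap\{j\text{ marked but not persistent}\}$ is $o(\pi)$. Then Chernoff's and Markov's inequalities give

$$\mathbb P\big(\text{fewer than }p\pi/4\text{ persistent nulls},\ \mathcal G\mid X_S\big)\le e^{-p\pi/16}+o(1).\tag{15}$$

*Step 1: Persistence from $t_1$, when $t_1<\infty$.* Put $h=L^{-0.45}$, and mark $j$ if $X_j^Tu^S(t_1)\ge1+3h$. By (7),

$$\pi\ge c\,\psi(s_1)e^{-CLh}\ge c\,\psi(s_0)\exp\big(2L^{0.6}-CL^{0.55}\big)\ge\nu/p.$$

For $t\ge t_1$, Lemma 1(a) and (13) give

$$u^S(t_1)^Tu^{-j}(t)\ge\|u^{-j}(t_1)\|^2-RL^{-2}\ge s_1-3RL^{-2}\ge(1-h)s_1.$$

For a marked $j$, the component of $X_j$ along $u^S(t_1)$ thus contributes at least $(1+3h)(1-h)>1+h$ to $X_j^Tu^{-j}(t)$.

The orthogonal component is independent of the mark. By Lemma 2(a), its contribution stays in $[-h,h]$ for all $t$, except with probability $2e^{-h^2/(8R^2)}=o(1)$. By (5), the bound (15) applies to persistence from $t_1$.

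*Step 2: Persistence from $t_0$, when $t_0<t_1$.* In this case (11) gives $t_0\|\varepsilon_\perp\|\le L^{-0.7}$. We may assume the conclusion of Lemma 6(b), since it is a property of $X_S$ that holds on $\mathcal G$. Mark $j$ if

$$X_j^Tw(t)\ge1+1/L\ \text{ for }t_0\le t\le t_*,\qquad X_j^Tw(t_0)\le2,\qquad X_j^T\varepsilon_\perp\ge\|\varepsilon_\perp\|.$$

The last condition is independent of the first two and has probability bounded away from zero. Lemmas 1(b), 3 and 6(b) give

$$\pi\ge\frac{c\,\psi(s_0)}{1+L\sqrt{(q-k)/n+C/L^2}}-e^{-2/s_0}\ge\frac{c\nu}{p\Gamma}.$$

By (11), a marked stable null is active for $t_0\le t\le t_*$. If $t_*=\infty$, then (14) shows that (15) applies.

Suppose that $t_*<\infty$. Then $t_*^2\|\varepsilon_\perp\|^2\ge s_*-q/n-C/L^2\ge\eta/(4L)$. Hence $t_0/t_*\le CL^{-0.2}$, and every marked stable null satisfies

$$X_j^Tu^{-j}(t_*)>1+\tfrac12\sqrt{\eta/L}.\tag{16}$$

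We show that this margin survives the rest of the path. Put $\tilde u=u^{-j}(t_*)$ and $\Delta=u^{-j}(t)-\tilde u$ for $t\ge t_*$. By (13),

$$\|\Delta\|^2+2\tilde u^T\Delta\le R^2-\|\tilde u\|^2\le V:=2L^{-7/4}.$$

Both terms on the left are nonnegative by Lemma 1(a). We claim that on $\mathcal G$, for all $t\ge t_*$,

$$w(t_0)^T\Delta\ge-CL^{-1.575}.\tag{17}$$

By Lemma 6(a), we may replace $w(t_0)$ by $X_Sm(t_0)/n$, at a cost of $O(L^{-15/8})$. Set

$$\tilde b=t_*\widehat\beta^{-j}(t_*),\qquad H=\{i\in S:\ n\,\tilde b_i\operatorname{sign}(\beta_i)\ge1\}.$$

For $i\in S\setminus H$, (6) gives $nt_*|\beta_i|\le2+|G_i^{-j}(t_*)|$. By (10), $\|m_{S\setminus H}(t_0)\|\le C(t_0/t_*)\sqrt q$. These variables therefore contribute at most $CL^{-0.7}\|\Delta\|\le CL^{-1.575}$ in absolute value.

For $i\in H$, we have $m_i(t_0)/n=\theta_i\tilde b_i$ with $\theta_i\in[0,1]$. Also, for every $\ell\ne j$,

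$$\tilde b_\ell X_\ell^T\Delta=\tilde b_\ell X_\ell^Tu^{-j}(t)-|\tilde b_\ell|\le0.$$

Using $Y^T\Delta\ge0$ from Lemma 1(a), we obtain

$$\frac1n\sum_{i\in H}m_i(t_0)X_i^T\Delta\ \ge\ (X\tilde b)^T\Delta=(t_*Y-\tilde u)^T\Delta\ \ge\ -\tilde u^T\Delta\ \ge\ -V/2.$$

This proves (17).

A marked null has $1\le X_j^Tw(t_0)\le2$. By (17), the component of $X_j$ along $w(t_0)$ contributes at least $-CL^{-0.575}\ge-\frac14\sqrt{\eta/L}$ to $X_j^T\Delta$.

The orthogonal component is independent of $X_j^Tw(t_0)$. By Lemma 2(a), its contribution exceeds $\frac14\sqrt{\eta/L}$ in absolute value for some $t\ge t_*$ with probability at most $2e^{-cL^{3/4}}$. The probability that this happens and also $X_j^Tw(t_0)\ge1$ is at most

$$C\psi(s_0)e^{-cL^{3/4}}=o\big(\nu/(p\Gamma)\big).$$

Together with (5), (14) and (16), this shows that (15) applies to persistence from $t_0$. Steps 1 and 2 prove the bound for votes.

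*Step 3: Single fits.* On $\mathcal G$, a fit with $k$ true positives has $t>\bar t$. Step 1 covers all $t\ge t_1$. For $t_0\le t\le t_1$, we have $\|u^S(t)\|^2\in[s_0,s_1]$. Divide these values of $t$ into intervals according to

$$s_0+\ell/L^2\le\|u^S(t)\|^2\le s_0+(\ell+1)/L^2,\qquad \ell=0,\dots,\lfloor L^{0.6}\rfloor.$$

By Lemmas 1(b) and 3 and by (7), a null satisfies $X_j^Tu^S(t)\ge1+1/L$ throughout interval $\ell$ with probability at least $c(\ell+1)\nu/p$.

For a sufficiently small constant $c'>0$, Chernoff's bound shows that every interval has at least $2c'\nu$ such nulls, except with probability $\sum_{\ell\ge0}e^{-c'(\ell+1)\nu}$. By (14) and Markov's inequality, at most $c'\nu$ nulls are unstable on $\mathcal G$, except with probability $o(1)$.

If $e^{-c'\nu}\le1/2$, the total failure probability, including Step 1, is at most $3e^{-c'\nu}+o(1)$. Otherwise the asserted bound is trivial. ∎

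The vote entered the proof only through one property. If a selected variable is active on some set of penalties, then every variable active on a superset is also selected. The first bound therefore holds for all rules with this property, including weighted votes.

## 5 An Example Attaining the Bound

### 5.1 Construction

We use geometrically decreasing coefficients, as Wang, Yang and Su [15, Proposition 3.2] do for a single fit. The additional observation is that these coefficients make the Brownian comparison of Lemma 1 essentially exact.

**Theorem 2.** *Assume (3) and $\mathbb P(\|\varepsilon\|\le n)\to1$. Let $\beta_i=n^{3(q+1-i)}$ and $\tau_i=1/\beta_i$ for $i\le q$, and let $\beta_i=0$ for $i>q$. There is an event $\mathcal H$ of probability $1-o(1)$ on which variables $1,\dots,k$ are active at each of $\tau_k,\dots,\tau_q$, and*

$$\mathbb E\big[\#\{\text{nulls active at }\tau_k\}\,1_{\mathcal H}\big]\le C\nu,$$

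$$\mathbb E\big[\#\{\text{nulls active at all of }\tau_k,\dots,\tau_q\}\,1_{\mathcal H}\big]\le C\nu/\Gamma.$$

*In particular, $\mathrm{FP}_{\rm sel}(k)=O_P(\nu)$ and $\mathrm{FP}_{\rm vote}(k)=O_P(\nu/\Gamma)$, the latter by a vote with $p_0=1$.*

*Proof.* Work on the event of Lemma 4(i), with $\|\varepsilon\|\le n$. For $i\le q$, write $[i]=\{1,\dots,i\}$ and

$$w_i=X_{[i]}(X_{[i]}^TX_{[i]})^{-1}\mathbf 1,\qquad \sigma_i=\|w_i\|^2,\qquad r_i=\tau_i\big(Y-X_{[i]}\beta_{[i]}\big).$$

Then $\|r_i\|\le2/n^2$. The vector

$$\tau_i\beta_{[i]}+(X_{[i]}^TX_{[i]})^{-1}\big(X_{[i]}^Tr_i-\mathbf 1\big)$$

has all coordinates at least $1-o(1)$, because its second term has norm $O(\sqrt q/n)$. The optimality conditions identify it as $\tau_i\widehat\beta^{[i]}(\tau_i)$ and give

$$u^{[i]}(\tau_i)=w_i+P_{[i]}^\perp r_i.\tag{18}$$

By rotation invariance, $i/\sigma_i$ has the $\chi^2_{n-i+1}$ distribution. Chi-squared concentration and a union bound show that, with probability $1-o(1)$,

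$$\sigma_i=\frac{i}{n-i+1}\Big(1+O\big(\sqrt{\log n/n}\big)\Big)\quad\text{for all }i\le q.$$

Since $n\ge L^{10}$, this implies

$$\sigma_i=i/n+O(L^{-2}),\qquad \sigma_{i+1}-\sigma_i\le L^{-4},\qquad \sigma_q\le s_*.\tag{19}$$

For $i\le\ell$ we have $X_{[i]}^Tw_\ell=\mathbf 1$, so $w_i^Tw_\ell=\sigma_i$. In particular, $\sigma_i$ is nondecreasing. Given $X_1,\dots,X_{j-1}$, the sequence $(X_j^Tw_i)_{i\le\min(j-1,q)}$ therefore has exactly the law of $(W_{\sigma_i})$. The calculation in (9) now shows that, with probability $1-o(1)$,

$$\sum_{j=2}^p\ \max_{i\le\min(j-1,q)}\big(|X_j^Tw_i|-1+2/L\big)_+^2\le n/L^8.$$

Let $\mathcal H$ be the intersection of the events above. On $\mathcal H$, (18) shows that Lemma 5 applies with $T=[i]$ and $t=\tau_i$ for every $i\le q$. Hence variables $1,\dots,i$ are active at $\tau_i$, and

$$\|u^{-j}(\tau_i)-w_i\|\le L^{-2}\qquad(i\le q,\ j\in N).\tag{20}$$

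Fix a null $j$ and $k'\in\{k,q\}$. For this $j$, conditions (19) and (20) do not involve $X_j$. Apply Lemma 2(b) with $\varphi(i)=2\|u^{-j}(\tau_i)\|^2+2\sigma_i$, and then use (5). On $\mathcal H$, apart from an event of probability $e^{-cL^2}$, activity of $j$ at $\tau_k,\dots,\tau_{k'}$ implies

$$|X_j^Tw_i|\ge1-1/L\qquad\text{for }k\le i\le k'.$$

By the reflection principle and a union bound, $W$ oscillates by at most $1/L$ on every subinterval of $[0,1]$ of length $L^{-4}$, except with probability $e^{-cL^2}$. Given $X_S$ satisfying (19), the last display thus has probability at most

$$2\,\mathbb P\big(W\ge1-2/L\text{ on }[\sigma_k,\sigma_{k'}]\big)+e^{-cL^2}\le\frac{C\nu/p}{1+L\sqrt{(k'-k)/n}}.$$

The inequality uses Lemma 3, (7) and (19). Summing over $j$, with $k'=k$ and with $k'=q$, proves the two bounds. ∎

### 5.2 Selection Accuracy

Fix noise with $\mathbb P(\|\varepsilon\|\le n)\to1$, for instance errors with bounded second moments. Say that votes *achieve* $k$ if some sequence of coefficient vectors with $q$ nonzero entries has $\mathbb P(\mathrm{FP}_{\rm vote}(k)=0)\to1$. Define the same notion for single fits.

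**Corollary 1.** *Assume (3), and put $\xi=n/k-2\log p+\log L$.*

*(a) Single fits achieve $k$ if and only if $\xi\to\infty$.*

*(b) Votes achieve $k$ if and only if $\xi+2\log\Gamma\to\infty$.*

*(c) For $k=q$ the two conditions coincide. If $k=q$ and $\xi\to-\infty$, then for all coefficients the probability that any vote selects exactly $S$ tends to zero.*

*Proof.* We have $\xi=-2\log\nu+O(1)$. Sufficiency in (a) and (b) follows from Theorem 2 and Markov's inequality. For necessity, apply Theorem 1 along a subsequence on which $\nu$, respectively $\nu/\Gamma$, is bounded away from zero. For votes this bounds the success probability away from one.

For single fits, the factor 3 in Theorem 1 calls for a further argument. We use the notation of its proof. Choose a constant $a>0$ with $\nu\ge a$ on the subsequence. Step 1 has $p\pi\to\infty$ there, so with probability $1-o(1)$ every fit with $t\ge t_1$ has a false positive.

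In Step 3, the same holds on all intervals $\ell\ge\ell_0$, except with probability $C_ae^{-c_a\ell_0}+o(1)$, for any fixed $\ell_0\ge1$. By Lemmas 1(b) and 3, a given null stays above $1+1/L$ on all of the first $\ell_0$ intervals with probability at least $ca/(p\sqrt{\ell_0})$. So some null does this with probability at least $c_a/\sqrt{\ell_0}$. By (14) and Markov's inequality, applied among the first $\lceil(p-q)a/\nu\rceil$ nulls, this remains true up to $o(1)$ when the null is also required to be stable. Indeed, each of these nulls has the stated property with probability at least $c\nu/(p\sqrt{\ell_0})$, and their expected number of unstable members on $\mathcal G$ is $o(1)$.

For a large fixed $\ell_0$, we have $c_a/\sqrt{\ell_0}>2C_ae^{-c_a\ell_0}$. Hence $\mathbb P(\mathrm{FP}_{\rm sel}(k)>0)$ is bounded away from zero.

Part (c) follows from $\Gamma=1$ and Theorem 1. ∎

Part (c) answers Question 1. Below the threshold, the additional success probability in inequality (10) of [16] tends to zero for Lasso candidates, however the splits are generated.

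For a concrete case, use the coefficients of Theorem 2 with

$$p=n^2,\qquad L=\log n,\qquad q=\Big\lfloor\frac n{3L}\Big\rfloor,\qquad k=\Big\lfloor\frac{n}{4L-\frac32\log L}\Big\rfloor.$$

Here $\nu\asymp L^{1/4}$ and $\nu/\Gamma\asymp L^{-1/4}$. With probability tending to one, all of the following hold.

1. Every single fit with $k$ true positives has at least $cL^{1/4}$ false positives.
2. The unanimous vote over $\tau_k,\dots,\tau_q$ has at least $k$ true positives and no false positive.
3. Every vote containing all $q$ true variables has at least $c\sqrt{n/\log n}$ false positives. This is Theorem 1 with $k=q$.
4. Thresholding $|\widehat\beta_j(\tau_q)|$ at $\beta_q/2$ recovers $S$ exactly. Indeed, the proof of Theorem 2 gives $\tau_q\|\widehat\beta(\tau_q)-\beta\|=o(1)$.

## 6 Discussion

For independent Gaussian features under (3), the best-case gain from voting along the Lasso path has exact order $1+\sqrt{n(q-k)}/k$. True variables that the analyst is willing to miss move the residual in new directions as they enter, and this removes many false variables. At full power no such variables remain, and the gain is bounded. The last example shows that the data, and even one Lasso fit, can still identify the true model. The information is lost when fitted coefficients are reduced to selection frequencies.

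The results have several limits. They do not cover MCP or SCAD candidates, which [16] also uses, nor correlated features or sparsities outside (3). The bounds match at the most favorable coefficients, and we do not claim that they match for each $\beta$. The penalties in Theorem 2 are chosen with knowledge of $\beta$, and we have not shown that cross-validation finds them. The statements are asymptotic, and the constants are not optimized.

The lower bound relies on all voters sharing one path. It does not apply to methods that keep the fits from the resampled data [1,9]. Finding the corresponding frontier for those methods would show what the refitting step of CVPA costs in variable selection.
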